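# Domain-Size Lower Bounds for Lifted Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed Markov logic network without evidence, lifted belief propagation works with a constant number of messages, however large the domain size $n$ is. We show that this does not make its converged output cheap to obtain. We consider undamped flooding from uniform messages. For every $k$ we construct a network with $k$ variables per clause on which belief propagation always converges, but any deterministic algorithm that approximates its limit needs $\Omega(n^k)$ bits of memory for infinitely many $n$. This is the order of the number of ground clauses. The bound is unconditional, and the true marginals of the same network take $O(\log n)$ arithmetic operations. It follows from an exact characterization. For space-constructible $b$ between $\log n$ and $n^k$, the Boolean functions of $n$ that lifted belief propagation computes, with rational potentials and tolerating message errors of $2^{-O(b)}$, are those computable in space $O(b)$. In this class the worst-case number of steps with an unsettled answer is $2^{\Theta(b)}$.

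## Introduction

Lifted inference aims to make the cost of a query insensitive to the number of objects. Singla and Domingos (2008), building on Jaimovich *et al.* (2007), pursued this aim for belief propagation (BP). They merge atoms and clauses that exchange identical messages, and prove that BP on the merged network reproduces ground BP. Later work extended the method to general factor graphs and compressed the network further (Kersting *et al.* 2009; 2010; Singla *et al.* 2014). In the most favorable case, the lifted network is no larger than the first-order model.

A small network makes each step cheap, but it leaves open the cost of reaching the limit. Singla and Domingos stop after 1000 steps, and Bui *et al.* (2014) note that convergence failures make lifted BP hard to time. Suppose that BP does converge and that the lifted network has constant size. Can the limit be found in time independent of the domain size $n$, or at least polynomial in it, perhaps by a method that skips the iterations?

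The lower bounds we know of for lifted inference do not answer this question, because they concern the true probabilities (Jaeger 2015). For example, Beame *et al.* (2015) prove $\#\mathrm P_1$-hardness of model counting for a fixed sentence with three variables. With two variables, exact inference is polynomial in $n$ (Van den Broeck 2011).

We show that the limit of BP is hard to compute with just one variable, on models whose true marginals are easy. The reason is that the edge counts of the lifted network act as switches that become exponentially sharp as $n$ grows. A constant number of messages can then serve as the memory of a long computation. We obtain fixed, evidence-free models, on all of which BP converges for every $n$, with the following properties.

- With $k$ variables per clause, approximating the limit needs $\Omega(n^k)$ bits for infinitely many $n$. On another such model, BP gives the wrong answer for $2^{n^k}$ steps before it converges to the right one.
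- With one variable, the limit cannot be approximated in time polynomial in $n$ unless $\mathrm{EXP}=\mathrm{EXPSPACE}$.
- These examples use messages with polynomially many bits. When $O(\log n)$ bits suffice, one variable still allows $n^d$ steps for any fixed $d$, and the limit can be PSPACE-complete to predict from $n$ in binary.

We also prove matching upper bounds on space and steps for models that tolerate the corresponding rounding errors.

Several ingredients come from analog computation. Siegelmann and Sontag (1991) simulate machines with fixed recurrent networks. Kilian and Siegelmann (1996) keep counters in the nearly linear range of a sigmoid, as we do. The correspondence between tolerated perturbations and space, which underlies our upper bounds, is known for other dynamical systems (Asarin & Bouajjani 2001; Blanc & Bournez 2024).

The neural constructions have directed connections. A soft clause, in contrast, sends messages in all directions, and threshold networks with symmetric connections end in cycles of length at most two (Goles & Olivos 1980). We give the computation a direction by building a refractory period out of clauses, an idea borrowed from excitable media (Greenberg & Hastings 1978).

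## Background

### Markov Logic

A Markov logic network (MLN) is a finite set of weighted function-free clauses (Richardson & Domingos 2006). Over a domain of $n\ge1$ objects, each grounding of a clause of weight $w$ is one factor. After rescaling, the factor equals $1$ when the clause holds and $1-\theta$ otherwise. We call $\theta=1-e^{-w}$ the *strength* of the clause.

Throughout, MLNs have rational strengths, no constants and no evidence. Predicates without arguments are allowed. They can be read as unary predicates over a type with one object.

### Belief Propagation

We write messages as log-odds. Let $\mu_{C\to v}(t)$ be the message from ground clause $C$ to atom $v$ at step $t$, and let $H_v(t)=\sum_C\mu_{C\to v}(t)$. The belief in $v$ is $p_v=\sigma(H_v)$, where $\sigma(h)=1/(1+e^{-h})$. The message from $v$ to $C$ is $H_v-\mu_{C\to v}$, and we call its image under $\sigma$ a *cavity probability*.

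Let $s_{C,v}=\pm1$ be the sign of $v$ in $C$. As in Singla and Domingos (2008), we use flooding from uniform messages. Thus $\mu(0)=0$ and

$$\mu_{C\to v}(t+1)=-s_{C,v}\log\Big(1-\theta_C\prod_{v'\in C\setminus v}\sigma\big(-s_{C,v'}[H_{v'}(t)-\mu_{C\to v'}(t)]\big)\Big).\tag{1}$$

The product is the cavity probability that all the other literals are false.

Permuting the objects does not change these equations. A fixed MLN therefore has a bounded number of distinct messages, and each $H_v$ is a combination of them with counts polynomial in $n$. Lifted BP evaluates (1) in this form.

### Counter Machines

A counter machine has finitely many states and nonnegative integer counters. An instruction increments a counter, decrements a positive one, tests one for zero, accepts or rejects. The input $n$ is placed in the first counter, and the others start at zero.

We measure resources in terms of the value $n$. If $b(n)\ge\log_2(n+1)$, every Boolean function computable in space $O(b(n))$ is computed by a counter machine in $2^{O(b(n))}$ steps. This is the standard simulation that stores the tape in the digits of the counters (Fischer *et al.* 1968).

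## Computing with the Domain Size

We first say what it means for BP to compute a function at a given precision. Fix $k\ge1$ and an integer function $b$, computable in space $O(b(n))$, with

$$\log_2(n+1)\le b(n)=O(n^k).$$

**Definition 1** An *$\eta$-run* is a sequence of messages that starts from $\mu(0)=0$ and satisfies every equation (1) up to an additive error of at most $\eta$. The errors may differ between steps and between ground edges. The $0$-run is the *exact run*.

**Definition 2** An MLN with a designated argument-free atom $Q$ *computes $f:\mathbb N_{>0}\to\{0,1\}$ with precision $b$* if there is a constant $c$ such that, for every $n$:

1. the exact run converges;
2. every $2^{-c\,b(n)}$-run has $|p_Q(t)-f(n)|\le1/3$ at all but finitely many steps $t$.

A step at which this inequality fails is *unsettled*.

We convert a counter machine into such an MLN in two stages. The first produces a program that works with small real numbers and survives inexact arithmetic. The second turns that program into clauses.

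### The Register Program

A *register program* has finitely many registers $r_i$ and instructions $q$. Instruction $q$ tests whether $r_{i(q)}>\alpha/4$, where $\alpha$ is a small positive rational fixed in the proof. According to the outcome, it performs one of two simultaneous linear assignments to the registers. It then moves to another instruction or halts. All coefficients belong to $\{0,\pm1,2,16,1/16,n\}$.

Table 1 gives the program, with calls expanded in place. Registers that an assignment does not mention are copied unchanged. An instruction that needs no test examines a spare register, which is always assigned $0$.

**Table 1: Register program simulating a counter machine.**

```
initially u = α and all other registers are 0
repeat                                  (phase j = 0, 1, 2, ...)
  (g, y) ← (u, u)
  while y ≤ α/4:  (g, y) ← (2g, 16y)
  x_1 ← n·u, and x_i ← 0 for i > 1
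  put the counter machine in its initial state
  while POSITIVE(g):
    g ← g − u
    perform the next machine instruction:
      x_i ← x_i ± u, or branch on POSITIVE(x_i),
      or accept, or reject
  u ← u/16

function POSITIVE(x)
  (y, z) ← (u, x)
  while y ≤ α/4:  (y, z) ← (16y, 16z)
  return whether z > α/4
```

With exact arithmetic, phase $j$ has unit $u=\alpha16^{-j}$ and represents a counter value $c$ by $cu$. Each loop on $y$ runs $j$ times, so $g$ provides a budget of $2^j$ machine steps. When the budget is exhausted, the simulation restarts with a smaller unit.

### Building Blocks

Let $K=An^k$, where $A$ is a large integer to be chosen later. The computation takes place on a fixed set of argument-free atoms, which we call *hubs*.

We can include a clause $C$ over hubs, of strength $\theta<1/2$, with multiplicity $n^i$. To do so, we add the clause $C\vee D(x_1,\dots,x_i)$ with strength $2\theta$, where $D$ is a new predicate. Each ground atom of $D$ occurs in one clause, so its cavity probability is always $1/2$. Each grounding therefore acts on the hubs exactly as $C$ would. Repeating this with new predicates gives any fixed multiple of $1$, $n$ or $K$ copies.

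A unit clause sends the constant $\pm\log(1-\theta)$. Every positive rational is a product of rationals in $(1/2,2)$. We can therefore give any hub a *bias* $K\log\rho$, for any rational $\rho>0$.

Table 2 lists the other blocks. Their effects follow by substitution in (1). Here $\lambda=\log(3/2)$, the atoms $v,v'$ have cavity probabilities $\chi_v,\chi_{v'}\in\{0,1\}$, and $X$ has cavity probability $(1+m)/2$ at step $t$.

**Table 2: Building blocks and the messages they send at step $t+1$.**

| Block | Clauses | Strength | Effect |
|---|---|---|---|
| Excitation | $\neg v\vee v'$ | $1/3$ | $\lambda\chi_v(t)$ to $v'$, and $\lambda\chi_{v'}(t)-\lambda$ to $v$ |
| Inhibition | $\neg v\vee\neg v'$ | $1/3$ | $-\lambda\chi_v(t)$ to $v'$, and symmetrically |
| Relay | $\neg v\vee R$, $\ \neg R\vee\neg v'$ | $1/3$ | $\log\frac56-\chi_v(t-1)\log\frac{25}{24}$ to $v'$, and symmetrically |
| Probe | $\neg v\vee X$ | $1/3$ | $\log\frac{5+m}{6}$ to $v$ |
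| Gate | $\neg v\vee\neg X\vee X'$, $\ \neg v\vee X\vee\neg X'$ | $2/17$ | $2\chi_v(t)\operatorname{artanh}\frac m{16}$ to $X'$ in total |

Each relay has its own atom $R$, and $v=v'$ is allowed. We obtain $n^k$ relays by giving $R$ the arguments $x_1,\dots,x_k$. In a gate or probe, $v$ is the *guard*. Negating $X'$ in both clauses of a gate reverses the sign of its effect. We cancel the constant terms of excitations and relays with biases.

To start the computation we use two *chains* of clauses of strength $1/3$, with private atoms $D_i$ replicated in the same way as $R$:

$$\{v\vee\neg D_1,\ D_1\},\qquad\{v\vee\neg D_1,\ D_1\vee\neg D_2,\ D_2\}.$$

At steps $1,2,3,\dots$ they send $v$ the logarithms of $\frac65,\frac54,\frac54,\dots$ and of $\frac65,\frac{11}9,\frac{27}{22},\frac{27}{22},\dots$, respectively. We cancel the final values with biases. The $i$th chain then contributes a nonzero amount at step $i$ and nothing afterwards. Negating $v$ reverses the sign.

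### The Network

The *control hubs* are $Q$, $Q'$, and three layers indexed modulo 3:

- Layer 0 contains $S_q$ for each instruction $q$, together with $S_{\rm acc}$ and $S_{\rm rej}$.
- Layer 1 contains $T_q$ and a detector $Z_q$ for each $q$.
- Layer 2 contains $P_q$ and $N_q$ for each $q$, representing the positive and negative outcomes of its test. It also contains an initial hub $I$.

Each register $r_i$ has three *register hubs* $X_i^0,X_i^1,X_i^2$. The *value* of such a hub is $2p-1$, where $p$ is its belief.

Call a test *clear* if the tested value is at most $\alpha/8$ or at least $\alpha/2$. Choose a positive integer $\beta$ such that

$$\pi(m)=\frac\beta\lambda\log\frac{5+m}{5+\alpha/4}$$

is at most $-1$ for $m\le\alpha/8$ and at least $1$ for $m\ge\alpha/2$. Join $Z_q$ to $X^0_{i(q)}$ by $\beta K$ probes, and give it the bias $\beta K\log(6/(5+\alpha/4))$.

A *coupling* $W$ consists of $|W|K$ excitations or inhibitions, according to its sign. A *threshold* $\tau$ is an additional bias $-\tau\lambda K$. We use the following couplings:

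- $6$ on $S_qT_q$, $Z_qP_q$, $T_qN_q$ and $QQ'$;
- $6$ between each of $P_q,N_q$ and the $S$ hub of its successor;
- $-6$ on $Z_qN_q$;
- $\beta+1$ on $S_qZ_q$;
- $2$ on $S_{\rm acc}Q$ and $S_{\rm acc}Q'$.

The threshold is $\beta+1$ for detectors, $1$ for $Q$ and $Q'$, and $5$ for all other control hubs.

Let $L$ exceed $\beta$ plus the sum of the absolute values of all couplings. Join every two control hubs in the same layer, and each such hub to itself, by $10\lceil L\rceil K$ relays. Since $10\log(25/24)>\lambda$, an active hub inhibits its whole layer by at least $L\lambda K$ two steps later. This is the refractory period.

A coefficient $a$ is implemented by $16|a|$ gates of the appropriate sign. The hub $S_q$ guards the identity assignment from $X^0$ to $X^1$, and $T_q$ guards the identity from $X^1$ to $X^2$. The hubs $P_q$ and $N_q$ guard the two assignments of $q$, from $X^2$ to $X^0$. We add the clause $\neg I\vee X^0_u$, with guard $I$ and strength $2\alpha/(1+\alpha)$.

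Finally, we attach chains to the control hubs so that $|H_v|\ge K$ at steps 1 and 2. The only positive $H_v$ is to be that of $I$ at step 1, and that of the first instruction's $S$ hub at step 2. All other contributions are $O(K)$, so fixed multiples of $K$ chains suffice, even with small message errors. We choose the chains for step 2 first, and then those for step 1.

### Correctness and Optimality

**Theorem 1** For $k$ and $b$ as above, a Boolean function $f$ is computable in space $O(b(n))$ if and only if some MLN computes it with precision $b$. The MLN can be chosen so that:

(a) its weights are positive, its clauses have at most four literals and $k$ variables, and it has $\Theta(n^k)$ ground clauses;

(b) its lifted network has one supernode per predicate and one superfeature per clause;

(c) the limiting belief in $Q$ is within $0.01$ of $f(n)$;

(d) every true marginal can be computed with $O(\log n)$ arithmetic operations, and the true probability of $Q$ exceeds $0.99$.

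*Proof.* Parts 1–4 show that the construction works, and Part 5 proves the converse.

**Part 1: BP executes the register program.** For a row of coefficients $a$, define

$$\iota(m)=\tanh\Big(16\operatorname{artanh}\frac m{16}\Big),\qquad F_a(r)=\tanh\Big(16\sum_i a_i\operatorname{artanh}\frac{\iota(\iota(r_i))}{16}\Big).$$

An *$\varepsilon$-execution* of the program has registers in $[-1,1]$ and starts within $\varepsilon$ of the prescribed values. It evaluates each linear form $\sum_ia_ir_i$ as some number within $\varepsilon$ of $F_a(r)$.

Let $\zeta=\eta+e^{-K/4}$. We show that, for large $A$ and small $\eta$, every $\eta$-run carries out an $O(K^2\zeta)$-execution for as long as the tests are clear. In this part, implicit constants depend on the program and on $\alpha$, but not on $A$ or $n$.

Call a control hub *on* if $H_v\ge K/4$ and *off* if $H_v\le-K/4$, and set $\chi_v=1$ or $0$ accordingly. Every message into a hub has absolute value at most $1$. The cavity probabilities of an on or off hub are therefore $\chi_v+O(\zeta)$. In particular:

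(∗) If a guard is off at some step, each clause it guards sends $O(\zeta)$ to its register hubs at the next step.

Suppose all control hubs are on or off at steps $t-1$ and $t$, where $t\ge2$. The right side of (1) is Lipschitz in the cavity probabilities, so Table 2 gives

$$H_v(t+1)=\lambda K\Big(\sum_{v'}W_{vv'}\chi_{v'}(t)-\sum_{v'}L_{vv'}\chi_{v'}(t-1)-\tau_v+\pi_v\Big)+O(K\zeta+n).\tag{2}$$

Here $L_{vv'}\ge L$ within a layer, and $L_{vv'}=0$ otherwise. The $O(n)$ term covers the messages that gates and the initial clause return to their guards.

The term $\pi_v$ is zero except for detectors. For a detector it is always at most $\beta$, because the exact probe messages are nonpositive. If $Z_q$ was off at step $t-1$, then (∗) lets us take $\pi_{Z_q}=\pi(m)$, where $m$ is the value of $X^0_{i(q)}$ at step $t$.

For large $A$ and small $\eta$, the error in (2) is below $K/10$. Since $\lambda>0.4$, a hub is on at step $t+1$ if its bracket is at least $1$, and off if its bracket is at most $-1$.

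Now suppose that the hubs on at steps $t-1$ and $t$ form nonempty subsets of layers $\ell-1$ and $\ell$. This holds for $t=2$ by construction. At step $t+1$, layer $\ell-1$ is off because of the relays. Layer $\ell$ is off because none of its hubs is coupled to a hub that was on. Layer $\ell+1$ is not inhibited by relays, and the couplings give

$$\{S_q\}\to\{T_q,Z_q\}\to\{P_q\}\qquad\text{or}\qquad\{S_q\}\to\{T_q\}\to\{N_q\},$$

according to the outcome of the clear test. The successor's $S$ hub comes next.

The hubs $Q,Q'$ remain off until $S_{\rm acc}$ is on. After that step exactly $Q,Q'$ are on forever, since they sustain each other and the bracket of $S_{\rm acc}$ is at most $4-5$. After $S_{\rm rej}$, all control hubs are off forever.

It remains to follow the registers. At step 2, by (∗), the hub $X_u^0$ has value $\alpha+O(K\zeta)$ and the other hubs $X_i^0$ have value $O(K\zeta)$.

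Let layer $\ell$ be active at step $t\ge2$. Its guards were off at step $t-1$. By (∗), the cavity probabilities that their gates read are within $O(\zeta)$ of the beliefs of the source hubs. A target hub $X_j^{\ell+1}$ lies in $O(K)$ clauses, and apart from the active gates all of them have guards that are off. If the sources have values $m_i$, its value at step $t+1$ is therefore

$$\tanh\Big(16\sum_ia_i\operatorname{artanh}\frac{m_i}{16}\Big)+O(K\zeta).$$

This holds whatever the other two layers of register hubs contain, so messages sent backwards through the gates do no harm. The last of the three steps of an instruction magnifies earlier errors by $O(n)$. Together the three steps compute $F_a$ with error $O(K^2\zeta)$, as claimed.

**Part 2: The program tolerates the errors.** We show that there is a rational $\alpha>0$ with the following property. If the counter machine halts in $T$ steps and

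$$\varepsilon\le\alpha^3(2T)^{-7},\tag{3}$$

then in every $\varepsilon$-execution all tests are clear and have the same outcomes as with exact linear arithmetic. In this part, implicit constants are absolute.

Both $\tanh$ and $\operatorname{artanh}$ differ from the identity by cubic terms, and nonzero coefficients have absolute value at least $1/16$. Hence

$$\Big|F_a(r)-\sum_ia_ir_i\Big|\le C_0\Big(\sum_i|a_ir_i|\Big)^3\tag{4}$$

for an absolute constant $C_0$. Moreover, $F_a(r)$ increases with $r_i$ when $a_i>0$, and with $a_i$ when $r_i>0$.

Let $J$ be the least nonnegative integer with $2^J\ge T$. Then $\varepsilon\le\alpha^3128^{-J}$. Consider a phase $j\le J$, put $B=2^j$, and let $\hat u$ be the value of $u$ when the phase starts. We argue by induction over the executed instructions. The hypotheses are that $16^j\hat u/\alpha\in[1/2,2]$ and that all earlier tests had the intended outcomes. In particular, the phase has so far executed $O((j+1)B)=O(B^2)$ instructions.

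*Counters.* First suppose $n\le2B$. Compare $u$ with $\hat u$, and compare each of $g,x_i$ with $\hat u$ times its intended integer value. That integer is at most $3B$. While the discrepancies are below $\hat u/10$, (4) shows that each assignment to these registers adds an error of at most

$$\delta=C_0(5B\hat u)^3+\varepsilon.$$

Thus $u$ drifts by $O(B^2\delta)$. Loading $x_1$ multiplies this drift by at most $2B$. The doublings of $g$ multiply earlier errors by at most $B$. Each of the at most $B$ additions of $\pm u$ to a register imports the drift once. Every discrepancy is therefore

$$O(B^3\delta)=O(e_j\hat u),\qquad e_j=\alpha^2\big(4^{-j}+128^{\,j-J}\big),\tag{5}$$

which is below $\hat u/10$ when $\alpha$ is small.

If $n>2B$, compare $x_1$ instead with a counter that starts at $2B$. By monotonicity, (5) still bounds the amount by which $x_1$ can fall below this comparison value. Neither counter can reach zero in the phase, so a lower bound is all we need. The other counters do not depend on $x_1$.

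Passing to the next phase multiplies $16^j\hat u/\alpha$ by $1+O(e_j)$. Since $\sum_{j\le J}e_j\le3\alpha^2$, this ratio is $1+O(\alpha^2)$ in every phase. This maintains the first hypothesis.

*Tests.* Let $y_i$ be the value of $y$ after $i\le j$ passes through one of its loops, and put $\omega_i=16^{j-i}y_i/\alpha$. While $|\omega_i|\le2$, (4) gives

$$|\omega_{i+1}-\omega_i|\le8C_0\alpha^2\,256^{\,i+1-j}+16^{\,j-i-1}\varepsilon/\alpha .$$

These bounds sum to $O(\alpha^2)$ over $i<j$. As $\omega_0=1+O(\alpha^2)$, we get $y_i\le\alpha/8$ for $i<j$ and $y_j\ge\alpha/2$. The loop thus makes exactly $j$ passes, with clear tests.

The same estimate applies to $z$, and copying $z$ on leaving the loop adds an error of $O(\alpha^3)$. If the tested counter is zero, the scaled value of $z$ starts at $O(\alpha^2)$, so $z$ ends below $\alpha/8$. If the counter is positive, the scaled value starts above $1-O(\alpha^2)$. By monotonicity, $z$ then ends above $\alpha/2$. Tests of the spare register are clear because $\varepsilon\le\alpha/8$. This completes the induction.

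**Part 3: Parameters and convergence.** Let $f$ be computable in space $O(b(n))$, and take a counter machine for it with $T=2^{O(b(n))}$. By Parts 1 and 2, the simulation is correct provided that $O(K^2(\eta+e^{-K/4}))$ is at most the right side of (3).

Since $b(n)=O(n^k)$, a sufficiently large $A$ handles the term $K^2e^{-K/4}$ for all $n\ge1$. Since $b(n)\ge\log_2(n+1)$, the choice $\eta=2^{-c\,b(n)}$ with $c$ large then handles $K^2\eta$. In every such run, $Q$ is eventually on if $f(n)=1$ and always off otherwise. For $A\ge20$, its belief is eventually within $0.01$ of $f(n)$.

We now show that the exact run converges. Consider steps after the on/off pattern has become constant, so that all guards are off. Let $d(t)$ be the largest change, from step $t$ to step $t+1$, of a message into a hub or relay atom. Put $\rho=Ke^{-K/4}$.

Control hubs have degree $O(K)$, and $\sigma'(h)\le e^{-|h|}$. Their cavity probabilities therefore change by $O(\rho\,d(t))$. A message into a relay atom depends only on such a probability. A message into a register hub has the form $\pm\log(1-\theta pp')$. Here $p=O(e^{-K/4})$ is the guard's cavity probability, and $p'\in[0,1]$ changes by $O(Kd(t))$. Both kinds of message thus change by $O(\rho\,d(t))$ one step later.

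At that later step, the cavity probabilities of register hubs and relay atoms change by $O(K\rho\,d(t))$. Messages from chains and biases are constant. It follows that

$$d(t+2)\le O(K\rho)\max\{d(t),d(t+1)\}\le\tfrac12\max\{d(t),d(t+1)\}$$

for large $A$, so these messages converge. The remaining messages enter the private atoms $D$ and $D_i$. Each is a continuous function of the messages into hubs at the preceding two steps, so they converge too. The MLN therefore computes $f$ with precision $b$, and (c) holds.

**Part 4: Structure and true marginals.** Property (a) is immediate from the construction. Any two groundings of a predicate or clause are exchanged by an automorphism of the ground network that permutes copies of one block. Lifted network construction never separates them, which gives (b).

Once the hubs are assigned, the other atoms split into components of bounded size. These fall into a fixed number of families, each with $1$, $n$ or $n^k$ identical members. The partition function is thus a fixed sum of terms $\rho_0\rho_1^n\rho_2^{n^k}$ with rational $\rho_i$, and so is the numerator of each marginal. Repeated squaring evaluates these sums in $O(\log n)$ operations.

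Summing out a chain gives its final BP message, which its bias cancels. After all non-hub atoms are summed out, the terms of the log-probability that involve $Q,Q'\in\{0,1\}$ are

$$\lambda K\big(6QQ'+(2S_{\rm acc}-1)(Q+Q')\big).$$

Changing any other assignment to $Q=Q'=1$ increases this by at least $4\lambda K$. Hence $P(Q)\ge1-3e^{-4\lambda K}>0.99$, which proves (d).

**Part 5: The converse.** Let any MLN compute $f$ with precision $b$, and let $\eta=2^{-c\,b(n)}$ be its tolerance. Run lifted BP, rounding each message deterministically to a multiple of $2^{-\lceil c\,b(n)\rceil}$, with total error at most $\eta$ per update. This describes an $\eta$-run of the ground network.

There are $O(1)$ distinct messages, each bounded by a constant, so the state has $O(b)$ bits. An update also takes $O(b)$ space. The counts have $O(\log n)$ bits, and the arguments of $\sigma$ can be clipped to $\pm O(b)$ within the allowed error. Exponentials and logarithms can then be evaluated by power series with $O(b)$-bit numbers.

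After $2^{O(b)}$ steps, which we count in $O(b)$ bits, the state lies on a cycle. No step on the cycle is unsettled, since it would recur forever. Rounding the belief in $Q$ now gives $f(n)$. □

## Consequences

### Number of Steps

**Theorem 2** If an MLN computes a function with precision $b$, its exact run has at most $2^{O(b(n))}$ unsettled steps. Conversely, for every integer $d\ge1$ there is an MLN with properties (a)–(d) that computes the constant $1$ with precision $b$, and whose belief in $Q$ is below $0.01$ at steps $1,\dots,2^{d\,b(n)}$.

*Proof.* The distinct messages of the exact run lie in a fixed cube of bounded dimension. Divide the cube into $2^{O(b)}$ cells of side at most the tolerance $\eta$. Suppose that two unsettled steps $t_1<t_2$ fall in the same cell. Replacing $\mu(t_2)$ by $\mu(t_1)$, and repeating this forever, gives an $\eta$-run with infinitely many unsettled steps. This contradicts Definition 2, so each cell contains at most one unsettled step.

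For the converse, apply the construction to a counter machine that computes $b(n)$, counts to $2^{d\,b(n)}$ and accepts. It runs for $2^{O(b(n))}$ steps, and $Q$ is off until the simulation ends. □

In this example the limit of BP at $Q$ is accurate, because both it and the true marginal exceed $0.99$. Stopping within the first $2^{d\,b(n)}$ steps gives an error above $0.98$. For $b=n^k$, the wait is exponential in the size of the ground network. For $k=1$ and $b=\lceil\log_2(n+1)\rceil$, it is at least $n^d$, although $O(\log n)$-bit messages suffice.

### Arbitrary Algorithms

Say that an algorithm *predicts BP* on a fixed MLN if, given $n$ in binary, it returns the limiting belief in $Q$ to within $1/3$. It need not pass messages.

**Corollary 1** Each of the following holds for some fixed MLN that has properties (a), (b) and (d), and on which BP converges for every $n$.

1. For any given $k$, every deterministic algorithm that predicts BP uses $\Omega(n^k)$ bits for infinitely many $n$, and $O(n^k)$ bits suffice.
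2. With $k=1$, deciding whether the limiting belief exceeds $1/2$ is EXPSPACE-complete. No algorithm predicts BP in time polynomial in $n$ unless $\mathrm{EXP}=\mathrm{EXPSPACE}$.
3. With $k=1$ and precision $O(\log n)$, the same decision problem is PSPACE-complete.

*Proof.* Encode a string of length $\ell$ as an integer $n$ by prefixing a $1$, so that $n=\Theta(2^\ell)$. By (c), predicting BP determines $f(n)$.

For item 1, the space hierarchy theorem (Stearns *et al.* 1965) gives a language decidable in space $O(2^{k\ell})$ but not in space $o(2^{k\ell})$. Apply Theorem 1 with $b=n^k$.

For item 2, padding gives an EXPSPACE-complete language decidable in space $O(2^\ell)$. Apply Theorem 1 with $b=n$. An algorithm polynomial in $n$ would decide this language in time $2^{O(\ell)}$.

For item 3, use quantified Boolean formulas, which can be evaluated in linear space. □

## Conclusion and Future Work

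We characterized the functions of the domain size that lifted BP computes at each precision between $\log n$ and $n^k$ bits. The hard models have no evidence, easy true marginals, and lifted networks of the same size as the MLN. Further compression cannot avoid the bounds, since Corollary 1 applies to any method that reproduces the limit of BP. To have a cost independent of the domain size, a method must restrict the models or give up agreement with that limit, for example by fixing the number of steps.

Our MLNs are large and built for the purpose, and the results say nothing about typical applications. The proofs assume undamped flooding, and they do not cover perturbations of the weights that stay constant as $n$ grows. It remains open whether the lower bounds survive damping, sequential schedules or generic weights, and which natural classes of MLNs converge in a number of steps independent of $n$.
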